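# Noise-Aware Low-Rank Recovery with Arbitrary Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous differentially private federated learning (DPFL), the server receives a matrix of model updates whose noise levels it does not know. Robust-HDP estimates these levels by separating a low-rank signal from the noise. We show that this separation is possible at the optimal rate in polynomial time, even when every row and every column has its own arbitrary unknown noise scale. Our algorithm, LevBal, solves one convex program that equalizes ridge leverage scores and then thresholds singular values. For every $p\times n$ signal of rank $r\ge1$, it recovers the signal and the noise levels with total standardized squared error $O(r(p+n))$, where each entry's error is capped at one. This is the minimax rate for known noise levels, and the cap is unavoidable. We assume no incoherence, no eigengap and no bound on the ratios of the scales. The signal may depend on the noise, which covers malicious clients. For a fixed signal under mild incoherence, the cap disappears and singular value shrinkage with the estimated scales reproduces its known-scale counterpart.

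## 1 Introduction

Clients in a DPFL system differ in privacy budget and batch size, so their updates differ widely in noise. Malekmohammadi, Yu and Cao (2024) proposed that the server infer the noise from the updates themselves. Their algorithm, Robust-HDP, stacks the updates into a matrix, splits off a low-rank part with Robust PCA, and reads each client's noise level from the residual. It performs well in their experiments. However, the recovery theorem they invoke concerns sparse errors and incoherent signals, whereas privacy noise is dense. Their reliability analysis takes the accuracy of the decomposition as a hypothesis.

The difficulty is a circularity that arises whenever PCA is applied to data of uneven quality. Finding the signal requires standardizing the noise, and measuring the noise requires removing the signal. Standardizing by row and column norms fails when the signal dominates those norms.

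We break the circle with ridge leverage scores. A perturbation of rank $r$ can move only $O(r)$ units of leverage, however large its entries are. Equalizing the scores is also a convex problem, so no initial estimate is needed. Our contributions are:

- We propose LevBal, a polynomial-time algorithm that uses neither the noise scales nor the rank.
- We prove that it attains the known-scale minimax rate for every signal and all row and column scales, and we give matching lower bounds.
- For fixed signals under mild incoherence, we prove that every noise level is recovered within a factor arbitrarily close to one, for rank up to a constant fraction of $n$.
- We derive a guarantee for the aggregation objective of Robust-HDP.

## 2 Related work

**Heterogeneous noise in PCA.** Weighting and whitening are analyzed by Hong et al. (2023) and Leeb and Romanov (2021). HeteroPCA (Zhang, Cai and Wu, 2022) allows unknown variances but does not equalize them. The closest earlier method is the Dyson Equalizer of Landa and Kluger (2025), which estimates row and column scales from the diagonal of a resolvent. Landa et al. (2026) study blind equalization under general variance profiles. Ridge leverage scores are resolvent diagonals, so the idea of using them belongs to this line of work. Our contribution is a minimax guarantee that is uniform over all signals and all scales. We know of no earlier polynomial-time guarantee of this kind.

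| Method | Condition on the signal | Treatment of the noise |
|---|---|---|
| Robust PCA (Candès et al., 2011) | incoherent | sparse errors |
| HeteroPCA | incoherent | bound grows with the largest variance |
| Dyson Equalizer | delocalized | variances of a common order |
| LevBal (Theorem 3.2) | none | arbitrary row and column scales |

**Unknown variances.** Estimating a variable's noise from its regression residual on the other variables is classical in factor analysis (Guttman, 1956). Chierichetti et al. (2014) and Compton and Valiant (2024) treat the case of a common mean. The ρ-estimators of Baraud, Birgé and Sart (2017) give general bounds for Hellinger losses, which resemble our capped losses, but they come without an efficient algorithm.

**Scaling algorithms.** Our convex program is a frame scaling problem (Barthe, 1998; Forster, 2002), applied to the rows of the data matrix together with the standard basis. Hardt and Moitra (2013) used frame scaling for robust subspace recovery. Franks and Moitra (2020) used expansion to obtain strong convexity for Tyler's estimator. We combine that idea with a clipping argument, which confines the analysis to a bounded region even when the solution lies arbitrarily far away.

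## 3 The LevBal algorithm

Notation is collected in Appendix A, and proofs are in Appendices B and C.

### 3.1 Noise in the matrix of updates

We observe
$$M=L+AZB\in\mathbb R^{p\times n},\qquad A=\operatorname{diag}(a),\quad B=\operatorname{diag}(b).$$
The signal $L$ and the positive vectors $a,b$ are arbitrary and unknown. The noise level of entry $(i,j)$ is $\sigma_{ij}=a_ib_j$. We take $p\ge n$, transposing if necessary.

**Assumption 3.1.** The $Z_{ij}$ are independent and centered, with $\mathbb E\exp(Z_{ij}^2/\kappa^2)\le2$. The variances $S_{ij}=\mathbb EZ_{ij}^2$ average to one in every row and column. For all $\alpha\in\mathbb R^p$ and $\alpha'\in\mathbb R^n$,
$$\sum_{i,j}S_{ij}(\alpha_i-\alpha'_j)^2\ge\kappa^{-1}\sum_{i,j}(\alpha_i-\alpha'_j)^2.\tag{1}$$

The averaging condition is a normalization, since every positive variance matrix can be scaled to satisfy it (Sinkhorn, 1967). Condition (1) holds whenever all $S_{ij}\ge1/\kappa$. The variance matrix therefore need not have rank one.

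In DPFL, column $j$ is the update of client $j$. For DPSGD, $Z$ is standard Gaussian, $a_i=1$, and $b_j$ depends on the client's budget and batch size. Row scales cover a layerwise rescaling shared by the clients. The matrix $L$ contains the accumulated clipped gradients. After several local steps it depends on $Z$, and our main theorem allows this.

Write $s_k(X)$ for the singular values of $X$. We measure the signal by its effective rank
$$r=d\big(A^{-1}LB^{-1}/\sqrt p\big)\le\operatorname{rank}L,\qquad d(X)=\sum_k\min\{s_k(X)^2,1\}.$$
The two losses are
$$\mathrm{Err}_{\rm sig}=\sum_{i,j}\min\Big\{1,\frac{(\hat L_{ij}-L_{ij})^2}{\sigma_{ij}^2}\Big\},\qquad \mathrm{Err}_{\rm noise}=\sum_{i,j}\min\Big\{1,\log^2\frac{\hat\sigma_{ij}}{\sigma_{ij}}\Big\}.$$

### 3.2 Description of LevBal

A *line* $v$ is a row or a column. Its weight is $\omega_v=n/p$ for a row and $\omega_v=1$ for a column. The ridge leverage scores of row $i$ and column $j$ of a matrix $Y$ are
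$$\ell_i(Y)=1-[(I+YY^\top)^{-1}]_{ii},\qquad \ell_j(Y)=1-[(I+Y^\top Y)^{-1}]_{jj}.$$
Call $Y$ *balanced* if $\sum_v|\ell_v(Y)-\omega_v/4|\le1/p$.

Put $\tau=4/(3(4p-n))$, so that $1/3\le\tau p\le4/9$. Fix a constant $K\ge1$, depending only on $\kappa$, with $\Pr(\|Z\|>K\sqrt p)\le2e^{-p/2}$. For standard Gaussian noise, $K=3$ works.

**Algorithm 1 (LevBal).**

1. Find positive vectors $x,y$ such that $Y=\operatorname{diag}(x)\,M\operatorname{diag}(y)$ is balanced.
2. Set $\hat\sigma_{ij}=\sqrt\tau/(x_iy_j)$.
3. Let $\hat Y$ keep the singular components of $Y$ with singular value above $4K$. Set $\hat L_{ij}=\hat Y_{ij}/(x_iy_j)$.
4. Set the aggregation weights $w_j=y_j^2/\sum_ky_k^2$.

The guarantees below hold for any balanced scaling, and Section 3.5 shows how to find one. LevBal only post-processes the updates, so it preserves every client's privacy guarantee.

### 3.3 Reliability of LevBal

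**Theorem 3.2 (every signal, all scales).** Under Assumption 3.1, there is $C=C(\kappa)$ such that for all $p\ge n$, all $a,b$, and every $L$, possibly depending on $Z$,
$$\mathbb E\big[\mathrm{Err}_{\rm sig}+\mathrm{Err}_{\rm noise}\big]\le C\,p\,(1+\mathbb E\,r).$$

Here $pr=\sum_k\min\{s_k(A^{-1}LB^{-1})^2,p\}$, which is the usual risk bound for singular value thresholding with known scales. Exact low rank is not required.

The theorem also covers malicious clients. Suppose $k$ of them see all updates and then replace their own by arbitrary vectors. Absorbing the change into $L$ raises $r$ by at most $k$, so the bound grows by at most $Ckp$.

**Theorem 3.3 (optimality).** Let $Z$ be standard Gaussian and $1\le k\le n$. Take suprema over all scales and all fixed $L$ of rank at most $k$.

(a) Every estimator, even one given the scales, has $\sup\mathbb E\,\mathrm{Err}_{\rm sig}\ge ckp$ for an absolute constant $c>0$.

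(b) Every estimator based on $M$ alone has $\sup\mathbb E\,\mathrm{Err}_{\rm noise}\ge kp/2$.

(c) Every estimator based on $M$ alone has $\sup\mathbb E\|A^{-1}(\hat L-L)B^{-1}\|_F^2\ge pn$.

Both minimax rates are therefore $\Theta(k(p+n))$. Part (c) explains the cap: without it, no estimator improves on returning $M$.

The obstruction in (c) is a column carrying a signal that no other column shares. The next theorem shows that excluding such concentration removes the need for the cap. Let $h_i$ and $h_j$ be the diagonal entries of the orthogonal projections onto the column space and the row space of $A^{-1}LB^{-1}$, respectively.

**Theorem 3.4 (every entry).** Let Assumption 3.1 hold and let $0<\eta\le1/2$. There are $\gamma,C>0$, depending on $\kappa$ and $\eta$, with the following property. If $L$ is fixed, $r\le\gamma n$ and $n\ge C\log(2p)$, then with probability at least $1-C/n$:

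(a) $\hat\sigma_{ij}\ge e^{-\eta}\sigma_{ij}$ for all $i,j$.

(b) If $h_v\le\gamma\omega_v$ for every line, then also $\hat\sigma_{ij}\le e^{2\eta}\sigma_{ij}$ for all $i,j$, and
$$\|A^{-1}(\hat L-L)B^{-1}\|_F^2\le Cp\operatorname{rank}L.$$

(c) Fix a continuous $f$ that vanishes on $[0,s_0]$, with $s_0>0$ and $f(s)-s\to0$ as $s\to\infty$. Allow $\gamma,C$ to depend on $f$. Define $\hat L_f$ by applying $f$ to the singular values in step 3. Define $\hat L_f^{\rm or}$ in the same way from the true scaling $x_iy_j=\sqrt\tau/\sigma_{ij}$. Under the condition of (b), whenever $\sqrt\tau\|Z\|\le(1-\eta)s_0$,
$$\|A^{-1}(\hat L_f-\hat L_f^{\rm or})B^{-1}\|_F^2\le\eta\,p\operatorname{rank}L.$$

In terms of the usual incoherence parameter $\mu$ of the standardized signal, the condition in (b) is $\mu\operatorname{rank}L\le\gamma n$. Part (c) includes the optimal Frobenius shrinker of Gavish and Donoho (2017), after an arbitrarily small modification near its threshold. In this regime, unknown scales do not even change the leading constant of its worst-case error.

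### 3.4 Aggregation weights

Robust-HDP aims to minimize $\sum_jw_j^2b_j^2$ over weights summing to one. With known scales the minimum is $(\sum_jb_j^{-2})^{-1}$. Order the scales as $b_{(1)}\le\dots\le b_{(n)}$.

**Corollary 3.5.** In the setting of Theorem 3.4, let $k$ be an integer with $C(1+r)\le k<n$. With probability at least $1-C/k$,
$$\sum_jw_j^2b_j^2\le e^{2\eta}\Big(\sum_{j>k}b_{(j)}^{-2}\Big)^{-1}.$$

No incoherence is needed here. The server nearly matches an oracle that knows every noise level but loses its $k$ best clients. Although $w$ depends on the data, the realized standardized noise obeys $\|ZBw\|^2\le\|Z\|^2\sum_jw_j^2b_j^2$.

### 3.5 The optimization side of LevBal

For $u\in\mathbb R^{p+n}$ indexed by lines and a $p\times n$ matrix $X$, put
$$X[u]_{ij}=\sqrt\tau\,e^{(u_i-u_j)/2}X_{ij}.$$
Let $\pi_i=n/(4p)$ for rows and $\pi_j=3/4$ for columns. Define
$$F_X(u)=\log\det\Big(\begin{bmatrix}X[0]\\ I\end{bmatrix}^{\!\top}\operatorname{diag}(e^{u})\begin{bmatrix}X[0]\\ I\end{bmatrix}\Big)-\langle\pi,u\rangle .$$

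**Theorem 3.6.** The function $F_M$ is convex. Suppose all square minors of $M[0]$ are nonzero. Let $\chi$ be the ratio of their largest and smallest absolute values, counting the empty minor as 1. Then gradient descent on $F_M$ from $u=0$, with step size one, reaches a balanced $M[u]$ within $8p^3(p+\log\chi)$ steps.

Each step needs one $n\times n$ inversion. For rational $M$, $\log\chi$ is polynomial in the input length.

The condition on minors holds almost surely if $L$ is fixed and the noise has a density. Otherwise it can be enforced by a random perturbation with entries at most $\min_{i,j}\sigma_{ij}/\sqrt n$ in absolute value. Absorbed into $L$, this changes $r$ to at most $2r+2$, so Theorem 3.2 still applies. Any crude lower bound on the scales suffices, since only its logarithm enters the running time.

## 4 Conclusion

A low-rank signal and its noise levels can be recovered together, in polynomial time and at the known-scale minimax rate, however uneven the row and column scales are. This gives an optimal solution to the decomposition problem behind noise-aware aggregation. It also gives a way to standardize a general data matrix before PCA with no assumption on the signal.

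# Appendix

## A Notations

Indices $i$, $j$ and $v$ range over rows, columns and lines. The length of line $v$ is $m_v$, so $\omega_v=m_v/p$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C>0$ depend on $\kappa$ and, where present, on the accuracy parameters. Put $t=\tau p$, $\beta=n/p$, and
$$Q_v(Y)=\frac{\ell_v(Y)}{\omega_v(1-\ell_v(Y))},\qquad\text{so that}\qquad 1-\ell_v=\frac1{1+\omega_vQ_v}.$$

Let $P(Y)$ be the orthogonal projection onto the graph $\{(Yz,z):z\in\mathbb R^n\}\subset\mathbb R^{p+n}$. Its diagonal entries are $P_{ii}=\ell_i$ and $P_{jj}=1-\ell_j$.

In the statistical upper bounds we take $A=B=I$. This loses nothing, because replacing $x_i$ by $x_ia_i$ and $y_j$ by $y_jb_j$ preserves $Y$ and the standardized losses. We write the balanced matrix as $Y=M[u]$. The vector $u$ is determined up to an additive constant, which we choose so that $0$ is a median of its row coordinates. Then $\hat\sigma_{ij}^2=e^{u_j-u_i}$.

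## B Lemmas

We use two standard facts about independent centered variables with sub-Gaussian norm at most $\kappa$.

- A $p\times n$ matrix of such variables has norm at most $C\kappa(\sqrt p+\sqrt n+z)$ with probability at least $1-2e^{-z^2}$ (Vershynin, 2018, Theorem 4.4.5).
- Let $z\in\mathbb R^m$ be a vector of such variables and let $R$ be fixed with $\|R\|\le1$. Then $z^\top Rz$ has variance at most $Cm$. For $0<\zeta\le1$, it deviates from its mean by more than $\zeta m$ with probability at most $2e^{-c\zeta^2m}$ (Hanson–Wright; Rudelson and Vershynin, 2013).

By the Eckart–Young theorem, $d(X)=\min_{X'}\{\operatorname{rank}X'+\|X-X'\|_F^2\}$. This and the definition give
$$d(X+X')\le2d(X)+2d(X'),\qquad d(X+X')\le d(X)+\operatorname{rank}X',$$
$$d(X)\le\|X\|_F^2\le\max\{1,\|X\|^2\}\,d(X),\qquad d(UXV)\le\max\{1,\|U\|^2\|V\|^2\}\,d(X).$$

**Lemma B.1 (geometry).** Let $Y=X[u]$, $P=P(Y)$ and $g_X=\nabla F_X$.

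(i) We have $g_X(u)_v=P_{vv}-\pi_v$, so $|g_X(u)_v|=|\ell_v(Y)-\omega_v/4|$. The Hessian satisfies $0\preceq\nabla^2F_X\preceq I$ and
$$\nabla^2F_X(u)(\alpha,\alpha')=\tfrac12\sum_{v,v'}P_{vv'}^2(\alpha_v-\alpha_{v'})(\alpha'_v-\alpha'_{v'}).$$

(ii) $\nabla^2F_X(u)(\alpha,\alpha)\ge(1+\|Y\|^2)^{-2}\sum_{i,j}Y_{ij}^2(\alpha_i-\alpha_j)^2$.

(iii) The derivative of $P_{vv}$ in direction $\alpha$ is $\sum_{v'}P_{vv'}^2(\alpha_v-\alpha_{v'})$. In particular, $P_{vv}$ is a nondecreasing function of the differences $u_v-u_{v'}$.

(iv) For all matrices $Y,Y'$, we have $\|P(Y)-P(Y')\|_F^2\le2d(Y-Y')$.

*Proof.* The columns of $V=\operatorname{diag}(e^{u/2})\begin{bmatrix}X[0]\\ I\end{bmatrix}$ span the graph of $Y$, so $P=V(V^\top V)^{-1}V^\top$. Differentiating $\log\det(V^\top V)$ gives the gradient $(P_{vv})_v$ and the Hessian entries $\mathbf 1_{v=v'}P_{vv}-P_{vv'}^2$. The matrix $(P_{vv'}^2)$ is positive semidefinite, and $\sum_{v'}P_{vv'}^2=P_{vv}\le1$. This proves (i) and (iii).

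Orthonormal bases of the graph and of its complement are
$$G_Y=\begin{bmatrix}Y\\ I\end{bmatrix}(I+Y^\top Y)^{-1/2},\qquad N_Y=\begin{bmatrix}I\\ -Y^\top\end{bmatrix}(I+YY^\top)^{-1/2}.$$
The Hessian form equals $\|N_Y^\top\operatorname{diag}(\alpha)G_Y\|_F^2$. The matrix inside this norm is
$$(I+YY^\top)^{-1/2}\,\big(Y_{ij}(\alpha_i-\alpha_j)\big)_{ij}\,(I+Y^\top Y)^{-1/2},$$
which gives (ii).

For (iv), both projections have rank $n$, so $\|P(Y)-P(Y')\|_F^2=2\|N_Y^\top G_{Y'}\|_F^2$. Moreover,
$$N_Y^\top G_{Y'}=(I+YY^\top)^{-1/2}(Y'-Y)(I+Y'^\top Y')^{-1/2}.$$
The $k$-th singular value of this matrix is at most $1$ by the left side and at most $s_k(Y'-Y)$ by the right side. ∎

For $\theta\in[1/2,2]$ we have $\theta t\le8/9$. The system
$$q=\frac{\theta t}{1+q'},\qquad q'=\frac{\theta t}{1+\beta q}$$
is therefore a contraction and has a unique nonnegative solution. Set $Q_v^*(\theta)=q$ for rows and $Q_v^*(\theta)=q'$ for columns, and let $\ell_v^*(\theta)$ be the corresponding scores.

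At $\theta=1$ the solution is $q=3t/4$ and $q'=1/3$. Hence $\ell_v^*(1)=\omega_v/4$ and $Q_v^*(1)\ge1/4$.

The logarithmic derivatives $z,z'$ of $q,q'$ with respect to $\log\theta$ satisfy $z+c'z'=1$ and $z'+cz=1$. Here $c'=q'/(1+q')$ and $c=\beta q/(1+\beta q)$ lie in $[0,1/2]$. Solving gives $z=(1-c')/(1-cc')$ and $z'=(1-c)/(1-cc')$, so
$$\frac{d\log Q_v^*(\theta)}{d\log\theta}\ge\frac12.\tag{2}$$

**Lemma B.2 (scores of pure noise).** For $\theta\in[1/2,2]$, let
$$\xi_\theta^2=\sum_v\omega_v^{-1}\big(\ell_v(\sqrt\theta\,Z[0])-\ell_v^*(\theta)\big)^2 .$$
Then $\mathbb E\xi_\theta^2\le C$.

*Proof.* This is the standard leave-one-out argument for resolvents. For any $Y$, let $Y_v$ be line $v$, written as a column vector. Put $R=(I+\sum_{v''}Y_{v''}Y_{v''}^\top)^{-1}$, where the sum runs over the other lines parallel to $v$. The Sherman–Morrison formula gives
$$\omega_vQ_v(Y)=Y_v^\top RY_v.\tag{3}$$

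Take $Y=\sqrt\theta Z[0]$. Then $Q_v=(\theta t/m_v)Z_v^\top RZ_v$, and $R$ is independent of $Z_v$. Restoring line $v$ changes $R$ by a semidefinite matrix of rank one and norm at most one. After this change, the diagonal entries are $1-\ell_{v'}$ for the lines $v'$ crossing $v$. The variance bound above therefore gives
$$Q_v=\frac{\theta t}{m_v}\sum_{v'\text{ crossing }v}\frac{S_{vv'}}{1+\omega_{v'}Q_{v'}}+\varepsilon_v,\qquad\mathbb E\varepsilon_v^2\le C/n,$$
where $S_{vv'}$ is the variance at the crossing.

The values $Q_v^*(\theta)$ solve this system with $\varepsilon=0$, because $S$ averages to one along each line. Let $\rho=\max_v\|Q_v-Q_v^*\|_{L^2}$, which is finite. Subtracting the two systems gives $\rho\le\frac89\rho+Cn^{-1/2}$, so $\rho^2\le C/n$. Finally, $|\ell_v-\ell_v^*|\le\omega_v|Q_v-Q_v^*|$ and $\sum_v\omega_v=2n$. ∎

**Lemma B.3 (individual lines).** Fix $\theta\in[1/2,2]$ and $0<\zeta<1$. There are $\gamma_0,C>0$ such that the following holds. If $L$ is fixed, $r\le\gamma_0n$ and $n\ge C\log(2p)$, then with probability at least $1-C/n$, for every line $v$:

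(i) If $Y'$ is obtained from $\sqrt\theta M[0]$ by zeroing any set $\mathcal B$ of at most $\gamma_0m_v$ lines crossing $v$, then $Q_v(Y')\ge Q_v^*(\theta)-\zeta$.

(ii) If $h_v\le1/2$, then
$$Q_v(\sqrt\theta M[0])^{1/2}\le(Q_v^*(\theta)+\zeta)^{1/2}+(1+K)(2h_v/\omega_v)^{1/2}.$$

*Proof.* Fix $v$ and $\mathcal B$, and put $m=m_v\ge n$. Let $R$ be the matrix in (3) for $Y'$. Let $R_0$ be $R$ with the rows and columns in $\mathcal B$ zeroed. Then
$$Q_v(Y')=\frac{\theta t}{m}\|R_0^{1/2}(L_v+Z_v)\|^2\ge\frac{\theta t}{m}Z_v^\top R_1Z_v,\tag{4}$$
where $R_1=R_0^{1/2}\Pi R_0^{1/2}$ and $\Pi$ projects onto the orthogonal complement of $R_0^{1/2}L_v$.

Both $R_0$ and $R_1$ are independent of $Z_v$ and have norm at most one. By Hanson–Wright, both quadratic forms in $Z_v$ are within $\zeta m/2$ of their conditional means, except with probability $4e^{-c\zeta^2m}$. There are at most $2p$ lines, and at most $(e/\gamma_0)^{\gamma_0m}$ sets $\mathcal B$ for each. For small $\gamma_0$ and large $C$, a union bound gives failure probability at most $1/n$.

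We also assume that $\|Z\|\le K\sqrt p$, that $\xi_\theta^2\le\gamma_0n$, and that every row of $Z$ has squared norm at most $2n$. These events fail with total probability at most $C/n$.

Both conditional means are within $C(\gamma_0m+1)$ of $\sum_{v'}S_{vv'}R_{v'v'}$. Here $R_{v'v'}=1-\ell_{v'}(Y'')$, where $Y''$ is $Y'$ with line $v$ zeroed. The difference $Y''-\sqrt\theta Z[0]$ has three parts:

- a restriction of the signal, with $d\le r$;
- the noise on line $v$, of rank at most one;
- the noise on $\mathcal B$, which has rank at most $\gamma_0n$ if $\mathcal B$ consists of columns, and squared Frobenius norm at most $2\gamma_0n$ if it consists of rows.

Thus $d(Y''-\sqrt\theta Z[0])\le C(\gamma_0n+1)$. By Lemma B.1(iv) and Cauchy–Schwarz,
$$\sum_{v'}|\ell_{v'}(Y'')-\ell_{v'}^*(\theta)|\le C\sqrt{m(\gamma_0n+1)}.$$
The constants in these estimates depend only on $\kappa$, and $\theta t(1-\ell_{v'}^*(\theta))=Q_v^*(\theta)$. For small $\gamma_0$ and large $n$, both forms multiplied by $\theta t/m$ are therefore within $\zeta$ of $Q_v^*(\theta)$. With (4), this proves (i).

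For (ii), take $\mathcal B=\emptyset$, and let $H$ be the projection that defines $h_v$. Since $H$ fixes $L$, we have $L_v=\sum_{v''\ne v}z_{v''}L_{v''}$ with $z_{v''}=H_{vv''}/(1-h_v)$. These coefficients satisfy $\|z\|^2=h_v/(1-h_v)\le2h_v$. Now
$$\sqrt{\theta\tau}\,L_v=\sum_{v''\ne v}z_{v''}Y'_{v''}-\sqrt{\theta\tau}\sum_{v''\ne v}z_{v''}Z_{v''}.$$
After multiplication by $R^{1/2}$, the two terms have norms at most $\|z\|$ and $K\|z\|$. Apply the triangle inequality to the equality in (4), using $\theta t/m=\theta\tau/\omega_v$. ∎

## C Proofs

### C.1 Proof of Theorem 3.2

Choose $T=T(\kappa)$ so that $\mathbb E(Z_{ij}^2-T)_+\le1/(2\kappa)$ for all $i,j$. Define
$$W_{ij}=\min\{Z_{ij}^2,T\}-\mathbb E\min\{Z_{ij}^2,T\},\qquad\xi=1+\xi_1+\|W\|/\sqrt p.$$
Lemma B.2 and the operator norm bound give $\mathbb E\xi^2\le C$.

We work on the event $\|Z\|\le K\sqrt p$. Its complement contributes at most $4pn\,e^{-p/2}\le C$ to the expected loss. The rest of the argument is deterministic, so $L$ may depend on $Z$.

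Let $\phi_v$ be $u_v$ clipped to $[-1,1]$, and put $D^2=\sum_v\omega_v\phi_v^2$. The first three steps prove
$$D^2\le C(\xi^2+r).\tag{5}$$

**Step 1: clipping.** Both $\phi_v$ and $u_v-\phi_v$ are nondecreasing functions of $u_v$. By Lemma B.1(i), the Hessian form at $(u-\phi,\phi)$ is therefore nonnegative at every point. Integrating from $\phi$ to $u$ and using balance,
$$\langle g_M(\phi),\phi\rangle\le\langle g_M(u),\phi\rangle\le1.\tag{6}$$

**Step 2: curvature from the noise.** On the segment from $0$ to $\phi$, the scaled noise has norm at most $e\sqrt\tau\|Z\|\le2K$. Its squared entries are at least $e^{-2}\tau Z_{ij}^2$. Also $|\langle g_Z(0),\phi\rangle|\le\xi D$. Lemma B.1(ii) gives
$$\langle g_Z(\phi),\phi\rangle\ge-\xi D+\frac cp\sum_{i,j}Z_{ij}^2(\phi_i-\phi_j)^2.$$

Let $\mathcal E=\sum_{i,j}(\phi_i-\phi_j)^2$. We claim that
$$pD^2/4\le\mathcal E\le2pD^2.$$
The upper bound is immediate. For the lower bound, let $\mu_1,V_1$ be the mean and variance of $\phi$ over rows, and $\mu_2,V_2$ those over columns. Then
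$$\mathcal E=pn\big(V_1+V_2+(\mu_1-\mu_2)^2\big),\qquad D^2=n(V_1+V_2+\mu_1^2+\mu_2^2).$$
Since $0$ is a median over rows, $\mu_1^2\le V_1$. Hence $\mu_2^2\le2V_1+2(\mu_1-\mu_2)^2$, and the claim follows.

The matrix with entries $(\phi_i-\phi_j)^2$ has rank at most three and Frobenius norm at most $2\sqrt{\mathcal E}$. By (1) and the choice of $T$,
$$\sum_{i,j}Z_{ij}^2(\phi_i-\phi_j)^2\ge\frac{\mathcal E}{2\kappa}-2\sqrt3\,\|W\|\sqrt{\mathcal E}\ge\frac{pD^2}{8\kappa}-5p\xi D.$$
Therefore
$$\langle g_Z(\phi),\phi\rangle\ge cD^2-C\xi D.\tag{7}$$

**Step 3: effect of the signal.** Let $\delta_v$ be the norm of column $v$ of $P(M[\phi])-P(Z[\phi])$. By Lemma B.1(iv),
$$\sum_v\delta_v^2\le2d(L[\phi])\le8r.$$
A diagonal entry of a projection is the squared norm of its column, so
$$|g_M(\phi)_v-g_Z(\phi)_v|\le2\delta_v\,P(Z[\phi])_{vv}^{1/2}+\delta_v^2.$$

By Lemma B.1(iii), the derivative of $P_{vv}$ in direction $\phi$ is at most $2P_{vv}$. Hence
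$$P(Z[\phi])_{vv}\le e^2P(Z[0])_{vv}\le e^2\big(\omega_v+|g_Z(0)_v|\big).$$
It follows that $\sum_v\phi_v^2P(Z[\phi])_{vv}\le e^2(D^2+\xi D)$. By Cauchy–Schwarz,
$$|\langle g_M(\phi)-g_Z(\phi),\phi\rangle|\le C\sqrt r\,(D+\xi)+8r.\tag{8}$$

Together, (6)–(8) give $cD^2\le C(\xi+\sqrt r)D+C(\xi^2+r)$, which proves (5). Since $\min\{1,(u_i-u_j)^2\}\le2\phi_i^2+2\phi_j^2$, we obtain $\mathrm{Err}_{\rm noise}\le2pD^2$.

**Step 4: the rank of $\hat Y$.** Let $\mathcal I$ and $\mathcal J$ be the rows and columns with $|u_v|<1$. The remaining lines have total weight at most $D^2$. Decompose
$$Y=Z_0+L_0+Y_1+Y_2.$$
Here $Z_0$ and $L_0$ are $Z[u]$ and $L[u]$ restricted to $\mathcal I\times\mathcal J$. The matrix $Y_1$ is $Y$ restricted to $\mathcal I\times\mathcal J^c$, and $Y_2$ is $Y$ restricted to the rows outside $\mathcal I$. We have $\|Z_0\|\le2K$, $d(L_0)\le4r$ and $\operatorname{rank}Y_1\le D^2$.

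The matrix $Y_2$ may have large rank, but its total leverage is small. Let $G=(16K^2I+Y^\top Y)^{-1/2}$. By balance,
$$\|Y_2G\|_F^2\le\sum_{i\notin\mathcal I}\ell_i(Y)\le D^2/4+1.$$
Thus $d(YG-Z_0G)\le C(\xi^2+r)$, while $\|Z_0G\|\le1/2$.

The matrix $YG$ has exactly $\operatorname{rank}\hat Y$ singular values above $1/\sqrt2$. By Weyl's inequality, $YG-Z_0G$ has at least that many above $1/5$. Hence $\operatorname{rank}\hat Y\le C(\xi^2+r)$.

**Step 5: the signal error.** Put
$$\Delta=\hat Y|_{\mathcal I\times\mathcal J}-L_0=Z_0-(Y-\hat Y)|_{\mathcal I\times\mathcal J}.$$
The first expression gives $d(\Delta)\le C(\xi^2+r)$, and the second gives $\|\Delta\|\le6K$. Therefore $\|\Delta\|_F^2\le C(\xi^2+r)$.

On $\mathcal I\times\mathcal J$ we have $(\hat L_{ij}-L_{ij})^2\le e^2\Delta_{ij}^2/\tau\le3e^2p\,\Delta_{ij}^2$. At most $n|\mathcal I^c|+p|\mathcal J^c|\le pD^2$ entries lie elsewhere, and each contributes at most one. So $\mathrm{Err}_{\rm sig}\le Cp(\xi^2+r)$. Taking expectations completes the proof. ∎

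### C.2 Proof of Theorem 3.3

Take $a_i=1$ throughout. A column not otherwise specified has $L_j=0$ and $b_j=1$.

(a) Give the first $k$ columns of $L$ independent $\mathcal N(0,1)$ entries. Each of these $kp$ entries has a Gaussian posterior with variance $1/2$. Its capped Bayes risk is a positive absolute constant.

(b) For $0<z\le1$, say that column $j$ has *type* $z$ if $b_j=z$ and $L_j\sim\mathcal N(0,(1-z^2)I)$. The observed column is $\mathcal N(0,I)$ for every type. Give each of the first $k$ columns type $1$ or $e^{-2}$, independently and uniformly. The types are independent of $M$. Any estimate is at logarithmic distance at least one from one of the two values. Each of the $kp$ entries therefore contributes at least $1/2$.

(c) Suppose the supremum is a finite number $V$. Give one column $j$ type $z$. Then $L$ has rank at most one and $M$ is standard Gaussian, so
$$\mathbb E\|\hat L_j-M_j\|^2\le2\mathbb E\|\hat L_j-L_j\|^2+2z^2p\le2z^2(V+p).$$
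The left side does not depend on $z$, so it is zero. This holds for every $j$. Hence $\hat L=M$ almost surely when $M$ is standard Gaussian. At $L=0$ with unit scales, the risk is then $pn$. ∎

### C.3 Proof of Theorem 3.4

Apply Lemma B.3 with $\theta=e^{\pm\eta/2}$ and $\zeta=\eta/100$. Take $\gamma$ sufficiently small. By (5) and Markov's inequality, $4D^2/\eta^2\le\gamma_0n$ with probability at least $1-C/n$. Then $|u_v|>\eta/2$ for at most a $\gamma_0$ fraction of the rows and of the columns.

Balance gives $|\ell_v(Y)-\omega_v/4|\le\omega_v/n$. For large $n$, every line therefore satisfies
$$|Q_v(Y)-Q_v^*(1)|\le\zeta.\tag{9}$$
On the other hand, (2) and $Q_v^*(1)\ge1/4$ give
$$Q_v^*(e^{\eta/2})\ge Q_v^*(1)+5\zeta,\qquad Q_v^*(e^{-\eta/2})\le Q_v^*(1)-5\zeta.\tag{10}$$

**(a)** Let $i$ be the row with the largest $u_i$, and suppose $u_i>\eta$. Then $u_i-u_{i'}\ge0$ for all rows $i'$. Also, $u_i-u_j\ge\eta/2$ for all columns outside a set $\mathcal B$ of size at most $\gamma_0n$.

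Decrease these differences to $0$ and $\eta/2$ respectively, and send the differences to the columns in $\mathcal B$ to $-\infty$. By Lemma B.1(iii), $\ell_i$ does not increase. The resulting matrix is $\sqrt\theta M[0]$ with $\theta=e^{\eta/2}$ and with $\mathcal B$ zeroed. Lemma B.3(i) and (10) give $Q_i(Y)\ge Q_i^*(1)+4\zeta$, contradicting (9). So $u_i\le\eta$ for every row.

Since $\ell_j=1-P_{jj}$, the score of a column is nondecreasing in the differences $u_v-u_j$. The same argument, applied to the column with the smallest $u_j$, gives $u_j\ge-\eta$ for every column. Hence $\hat\sigma_{ij}^2=e^{u_j-u_i}\ge e^{-2\eta}$.

**(b)** Let $i$ be the row with the smallest $u_i$, and suppose $u_i<-3\eta/2$. Then $u_i-u_{i'}\le0$ for all rows. By (a), $u_i-u_j\le-\eta/2$ for all columns. Lemma B.1(iii) gives $Q_i(Y)\le Q_i(\sqrt\theta M[0])$ with $\theta=e^{-\eta/2}$.

For small $\gamma$, Lemma B.3(ii) bounds this by $Q_i^*(\theta)+2\zeta\le Q_i^*(1)-3\zeta$, contradicting (9). The column with the largest $u_j$ is handled in the same way. Thus $\|u\|_\infty\le3\eta/2$, which gives the upper bound on $\hat\sigma_{ij}$.

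Every line now belongs to $\mathcal I$ or $\mathcal J$. Since $\|Z[u]\|\le2K$, we have $\operatorname{rank}\hat Y\le\operatorname{rank}L$. The matrix $\Delta$ of Step 5 therefore has rank at most $2\operatorname{rank}L$ and norm at most $6K$. This proves the Frobenius bound.

**(c)** Apply (b) with a smaller accuracy parameter, so that $\|u\|_\infty$ is as small as needed. Both $Z[0]$ and $Z[u]$ then have norm at most $s_0$. By Weyl's inequality, both estimates have rank at most $\operatorname{rank}L$.

Let $\psi(s)=s-f(s)$, acting on singular values. Let $U_1$ and $U_2$ be the row and column blocks of $\operatorname{diag}(e^{u/2})$. Then
$$\sqrt\tau\,(\hat L_f-\hat L_f^{\rm or})=\psi(M[0])-U_1^{-1}\psi(M[u])\,U_2.\tag{11}$$

The function $\psi$ is continuous and vanishes at $0$ and at infinity. Substitute $z=(1+s^2)^{-1}$, so that $s/(1+s^2)=\sqrt{z(1-z)}$. Cutting off near the endpoints and applying Weierstrass's theorem, we can approximate $\psi$ uniformly by $s/(1+s^2)$ times a polynomial in $z$.

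The matrices $Y(I+Y^\top Y)^{-1}$ and $(I+Y^\top Y)^{-1}$ are blocks of $P(Y)$. So $\psi(Y)$ is a bounded, uniformly continuous function of $P(Y)$ in operator norm, with a modulus that depends only on $f$.

The graph of $M[u]$ is the image of the graph of $M[0]$ under $\operatorname{diag}(e^{u/2})$. Hence
$$\|P(M[u])-P(M[0])\|\le e^{\|u\|_\infty/2}-1.$$
For small enough $\|u\|_\infty$, the squared operator norm of (11) is therefore at most $\eta/6$. Its rank is at most $2\operatorname{rank}L$, and $1/\tau\le3p$. The claim follows. ∎

### C.4 Proof of Corollary 3.5

In the original units, $w_j$ is proportional to $z_j=e^{-u_j}b_j^{-2}$. The proof of Theorem 3.4(a) gives $e^{-u_j}\le e^\eta$ for all $j$. Thus
$$\sum_jw_j^2b_j^2=\frac{\sum_jz_je^{-u_j}}{(\sum_jz_j)^2}\le\frac{e^\eta}{\sum_jz_j}\le\frac{e^{2\eta}}{\sum_{j:\,u_j\le\eta}b_j^{-2}}.$$
At most $D^2/\eta^2$ columns have $u_j>\eta$. By (5) and Markov's inequality, this number is at most $k$ with probability at least $1-C/k$. ∎

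### C.5 Proof of Theorem 3.6

Convexity follows from Lemma B.1(i). By the Cauchy–Binet formula,
$$F_M(u)=\log\sum_{|\mathcal S|=n}c_{\mathcal S}^2\exp\Big(\sum_{v\in\mathcal S}u_v\Big)-\langle\pi,u\rangle,$$
where each $c_{\mathcal S}$ is, up to sign, a square minor of $M[0]$.

The vector $\pi$ lies in $[0,1]^{p+n}$ and sums to $n$. Hence the $n$ largest coordinates of $u$ sum to at least $\langle\pi,u\rangle$. This gives $F_M\ge\log\min_{\mathcal S}c_{\mathcal S}^2$, and so
$$F_M(0)-\inf F_M\le2p+2\log\chi.$$

The Hessian is at most $I$, so a unit gradient step lowers $F_M$ by at least $\|g_M\|^2/2$. While $M[u]$ is not balanced, $\|g_M\|_1>1/p$, and the decrease is at least $1/(4p^3)$. The bound on the number of steps follows. ∎

## D Limitations and future work

The constants and the running time are not optimized, and we report no experiments. Assumption 3.1 leaves the row and column scales unrestricted but requires the remaining variance profile to be bounded and well connected. Arbitrary corruption of whole rows or columns is covered, whereas gross errors scattered over a constant fraction of the entries are not.

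Theorem 3.4 and Corollary 3.5 need a signal independent of the noise, as with honest clients taking one local step. The corollary controls the noise in the aggregate. It does not control the bias that inverse-variance weights introduce when clients hold different data.
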